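# EXACT RECOVERY AND OPTIMAL FEATURE COUNTS FOR KERNELIZED STOCHASTIC INTERPOLANTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kernelized stochastic interpolants obtain the drift of a generative model from a linear system in the gradients of fixed features. The existing guarantee asserts exact recovery for characteristic kernels and does not cover the finite feature maps used in practice. We determine which kernels recover the drift and how many features a given accuracy requires. For features with bounded gradient, the regularized systems recover every drift if and only if the kernel separates divergences of an explicit class of vector fields. Being characteristic is neither necessary nor sufficient. For targets in $\mathbb R^d$ of radius $R$, measured in units of the noise, the optimal number of features for accuracy $\varepsilon$ is $\Theta_d(R^d\log^{3d/2}(1/\varepsilon))$. With constants independent of the dimension, it is $\binom{d+D}{d}^{\Theta(1)}$, where $D=\lceil R^2\log^2(R/\varepsilon)\rceil$. The lower bounds hold for arbitrary measurable vector fields, and hence for every fixed library of pretrained models.

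## 1 INTRODUCTION

Learning the drift of a diffusion model usually means training a neural network. The paper *Training-Free Generative Modeling by Kernelizing Pretrained Diffusion Models*, cited below as [TF], proposes to expand the drift in feature gradients and solve a linear system for the coefficients. Pretrained drifts can serve as the gradients, so one library of models can be reused for many targets. Theorem 2.5 of [TF] states that the expansion is exact when the kernel is characteristic and the Gram operator is positive-definite.

This leaves two questions. First, what is the right hypothesis? The proof in [TF] assumes that an auxiliary infinite-dimensional system can be solved, and the stated hypotheses turn out not to imply even approximate recovery. Second, how large must the system be? A kernel with finitely many features is never characteristic, so the theorem gives no error bound for the method as it is run.

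We answer both questions by **perturbing the target with point masses**. One infinitesimal point mass identifies the exact obstruction to recovery. Many random point masses, with weights on a range of scales, force any accurate feature space to nearly contain a large family of oscillating wave packets.

Our results are as follows.

- We give a **necessary and sufficient condition** for recovering the drift and score of every target with finite second moment (Theorem 2.4). It needs no assumption on the Gram operator.
- We find the **optimal number of features up to a constant factor** in each fixed dimension, jointly in the accuracy and the noise level (Theorem 2.6(i)).
- We find its **logarithm up to universal constants**, jointly in the dimension, the accuracy and the noise level (Theorem 2.6(ii)).

### 1.1 RELATED WORK

We work with the **stochastic interpolants** of Albergo et al. (2023). The closest results are [TF] and Coeurdoux et al. (2026). The latter states the same exact recovery theorem. For finite feature maps it bounds the sampling error in terms of the drift residual, but does not estimate that residual.

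**Characteristic kernels** that are translation-invariant were classified by Sriperumbudur et al. (2010). Simon-Gabriel & Schölkopf (2018) extended kernel embeddings from measures to distributions, and our condition is of that type. Saidi et al. (2026) give sufficient conditions for kernel gradients to be dense. The sufficiency half of Theorem 2.4 uses the familiar orthogonality of gradients and divergence-free fields (Ambrosio et al., 2008). Our contribution there is the exact class of distributions and the converse.

**Polynomial approximation of scores** was developed by Gatmiry et al. (2024) and Chen et al. (2024). The former use piecewise polynomials of degree $O((R^6+\log^3(1/\varepsilon))\log^4(1/\varepsilon))$ for clusters of radius $R$. To show that our dimension-uniform lower bound is attained, we follow them in using Hermite expansions and posterior formulas for derivatives.

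**Dimension lower bounds** for linear methods usually rest on nearly orthogonal families (Barron, 1993; Kamath et al., 2020; Hsu, 2025), and our final counting steps use this principle. For denoisers, Wang (2026) proves feature lower bounds of fixed polynomial order in $d$ for models with a hidden low-dimensional component. We know of no earlier matching bounds over all bounded targets as the accuracy and noise level vary.

## 2 DRIFT RECOVERY WITH KERNELIZED STOCHASTIC INTERPOLANTS

### 2.1 INTERPOLANTS, FEATURE MAPS, AND LINEAR SYSTEMS

**Definition 2.1** (Stochastic Interpolant). *Let $a\sim\mu$ have finite second moment in $\mathbb R^d$, and let $z\sim\mathsf N(0,\mathrm{Id})$ be independent of it. Set $I_t=\alpha_tz+\beta_ta$, where $\alpha,\beta\in C^1([0,1])$, $\alpha_0=\beta_1=1$, $\alpha_1=\beta_0=0$, and $\dot\alpha<0<\dot\beta$ on $(0,1)$.*

For $t\in(0,1)$, the variable $I_t$ has a smooth positive density $\rho_t$. The drift and the score are
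$$b_t(x)=\mathbb E[\dot I_t\mid I_t=x],\qquad s_t(x)=\nabla\log\rho_t(x)=-\alpha_t^{-1}\mathbb E[z\mid I_t=x].$$

Let $\varphi$ be the standard Gaussian density and $\varphi_a=\varphi(\cdot-a)$. Given a law $\nu$, let $Y=A+Z$ with $A\sim\nu$ and $Z\sim\varphi$ independent. Write $p_\nu=\nu*\varphi$ for the density of $Y$ and $m_\nu(y)=\mathbb E[A\mid Y=y]=y+\nabla\log p_\nu(y)$ for the denoiser. If $\nu_t$ is the law of $\beta_ta/\alpha_t$ and $\gamma_t=\alpha_t\dot\beta_t-\dot\alpha_t\beta_t>0$, then
$$\alpha_ts_t(x)=m_{\nu_t}(x/\alpha_t)-x/\alpha_t,\qquad b_t(x)=\frac{\dot\beta_t}{\beta_t}x+\frac{\alpha_t\gamma_t}{\beta_t}s_t(x).\tag{1}$$

**Definition 2.2** (Kernelized Drift and Score). *Let $\Phi$ be a $C^1$ map from $\mathbb R^d$ to a separable Hilbert space $\mathcal F$, with $\mathbb E\|\nabla\Phi(I_t)\|^2<\infty$. Its kernel is $k(x,y)=\langle\Phi(x),\Phi(y)\rangle_{\mathcal F}$ and its Gram operator is $K_t=\sum_j\mathbb E[\partial_j\Phi(I_t)\otimes\partial_j\Phi(I_t)]$. For $\lambda>0$, solve*
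$$(K_t+\lambda)\eta_t=\mathbb E[\nabla\Phi(I_t)\cdot\dot I_t],\qquad (K_t+\lambda)\zeta_t=\mathbb E[\nabla\Phi(I_t)\cdot z],\tag{2}$$
*and set $b_t^\lambda=\langle\nabla\Phi,\eta_t\rangle_{\mathcal F}$ and $s_t^\lambda=-\alpha_t^{-1}\langle\nabla\Phi,\zeta_t\rangle_{\mathcal F}$.*

The systems of [TF] are the case $\lambda=0$. They can fail to have a solution even for the Gaussian kernel (Section 3.1).

### 2.2 EXACT RECOVERY

**Definition 2.3** (Flux-Characteristic Kernel). *Let $Q_n=n+[0,1]^d$. A **flux** is a vector field $w$ with*
$$\sum_{n\in\mathbb Z^d}(1+|n|)\,\|w\|_{L^2(Q_n)}<\infty.$$
*A kernel with bounded $\nabla\Phi$ is **flux-characteristic** if every flux with $\int\nabla\Phi\cdot w\,dx=0$ satisfies $\operatorname{div}w=0$ as a distribution.*

**Theorem 2.4.** *Assume that $\nabla\Phi$ is bounded. The following are equivalent.*

*(a) The kernel is flux-characteristic.*

*(b) For every target with finite second moment and every $t\in(0,1)$, we have $b_t^\lambda\to b_t$ and $s_t^\lambda\to s_t$ in $L^2(\rho_t)$ as $\lambda\downarrow0$.*

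*(c) There is one $t\in(0,1)$ at which $b_t^\lambda\to b_t$ in $L^2(\rho_t)$ for every such target.*

*When these hold, any solution of (2) with $\lambda=0$ gives the exact drift or score.*

The proof is in Appendix A. Condition (a) involves neither the time nor the schedule, so recovery at one time implies recovery at all times for all schedules. To see where it comes from, multiply the regression residual by $\rho_t$. The result is a flux that annihilates the feature gradients. Its divergence need not be a measure, so a characteristic kernel can miss it.

### 2.3 RECOVERY WITH FINITELY MANY FEATURES

**Definition 2.5** (Feature Complexity). *$P^*(d,R,\varepsilon)$ is the least dimension of a linear space $V$ of Borel vector fields on $\mathbb R^d$ such that*
$$\inf_{v\in V}\|m_\nu-v\|_{L^2(p_\nu)}\le\varepsilon\quad\text{for every law }\nu\text{ on }B_R=\{|a|\le R\}.\tag{3}$$

Consider targets supported in $B_{R_0}$ and put $R=R_0\beta_t/\alpha_t$. With finitely many features, the system (2) at $\lambda=0$ computes an orthogonal projection. By (1), $P^*$ is therefore the smallest size of a system that achieves
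$$\|b_t^0-b_t\|_{L^2(\rho_t)}\le\varepsilon\gamma_t/\beta_t$$
for all these targets, up to the one extra feature $|x|^2/2$. The same holds for score error $\varepsilon/\alpha_t$. We allow fields that are not gradients, as [TF] does for pretrained models.

**Theorem 2.6.** *(i) For each $d\ge1$ there are $c_d,C_d,\varepsilon_d>0$ such that, for all $R\ge1$ and $0<\varepsilon\le\varepsilon_d$,*
$$c_d\,R^d\log^{3d/2}(1/\varepsilon)\le P^*(d,R,\varepsilon)\le C_d\,R^d\log^{3d/2}(1/\varepsilon).$$

*(ii) There are universal $c,C,\varepsilon_0>0$ such that, for all $d\ge1$, $R\ge1$ and $0<\varepsilon\le\varepsilon_0$,*
$$\binom{d+D}{d}^{c}\le P^*(d,R,\varepsilon)\le\binom{d+D}{d}^{C},\qquad D=\lceil R^2\log^2(R/\varepsilon)\rceil.$$

*The upper bounds are attained by gradients of explicit features, trigonometric in (i) and polynomial in (ii).*

The lower bounds are proved in Appendix B and the upper bounds in Appendix C.

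The difficulty in the lower bounds is that $m_\nu$ is nonlinear in $\nu$ and the norm in (3) changes with $\nu$. To explain the argument, fix $\nu$ and put $U_a=\varphi_a/p_\nu$. Adding mass $w$ at $a$ changes the denoiser by $\nabla\log(1+wU_a)$. Superposing these changes over $w$ produces the wave packet $\nabla U_a^{1/2+i\ell}$ and amplifies errors by about $e^{\pi\ell}$. So $V$ must resolve these packets up to $\ell\asymp\log(1/\varepsilon)$. For every $\nu$, the functions $U_a^{1/2+i\ell}$ have a Gaussian Gram kernel in $a$, of bandwidth about $1/\ell$. In fixed dimension this kernel has order $(R\ell^{3/2})^d$ eigenvalues within a factor $e^{-\ell}$ of the largest, which accounts for the exponent $3d/2$.

### 2.4 PRACTICAL CONSIDERATIONS

Since $\beta_t/\alpha_t$ increases, features in the variable $x/\alpha_t$ that suffice at one time also suffice at every earlier time. Theorem 2.6 gives three regimes.

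- **Fixed dimension.** For $P\gg R^d$, the best worst-case error with $P$ features is $\exp(-\Theta_d((P^{1/d}/R)^{2/3}))$. No pretrained library improves on Fourier features by more than a constant factor in size.
- **High noise.** For $R=1$ and $d\ge\log^4(1/\varepsilon)$, the optimal size is $d^{\Theta(\log^2(1/\varepsilon))}$.
- **Signal comparable to noise in each coordinate.** For $R=\sqrt d$, it is $\exp(\Theta(d\log\log(d/\varepsilon)))$. This is superexponential in $d$ even at constant accuracy.

These lower bounds concern the worst-case drift error at a given time, with features chosen before the target. They apply to the reuse of a fixed library across domains. They do not apply to experts trained on the target itself, and they are not lower bounds on the error of the generated law.

## 3 ANALYTICAL ILLUSTRATIONS

### 3.1 TRANSLATION-INVARIANT KERNELS

Let $k(x,y)=\int e^{i\xi\cdot(x-y)}\Sigma(d\xi)$, where $\Sigma$ is a finite symmetric measure with finite second moment. Such a kernel is characteristic exactly when $\Sigma$ has full support (Sriperumbudur et al., 2010, Theorem 9). For a flux $w$,
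$$\Big\|\int\nabla\Phi\cdot w\,dx\Big\|_{\mathcal F}^2=\int|\xi\cdot\hat w(\xi)|^2\,\Sigma(d\xi).$$
Since $\hat w$ is continuous, full support makes $k$ flux-characteristic. Without full support, the condition fails for $w=\nabla f$, where $f\neq0$ is a real Schwartz function whose spectrum avoids the support. The two notions thus agree for these kernels.

Regularization is still needed. Take
$$\mu=\mathsf N(0,\mathrm{Id}),\quad\alpha_t=1-t,\quad\beta_t=t,\qquad\text{so that}\qquad b_t(x)=\frac{2t-1}{t^2+(1-t)^2}\,x.\tag{4}$$
Every field $\langle\nabla\Phi,\eta\rangle_{\mathcal F}$ is bounded. By Theorem 2.4, for a characteristic kernel of this type the unregularized drift system has no solution when $t\ne1/2$.

### 3.2 THE CHARACTERISTIC PROPERTY IS NEITHER SUFFICIENT NOR NECESSARY

Let $H$ be the RKHS of the kernel $\varphi(x-y)$. Let $T_0\ne0$ be a finite signed measure or the divergence of a flux, so that $T_0*\varphi\in H$. Let $\mathcal F$ be its orthogonal complement, and let $\Phi(x)$ be the projection of $\varphi_x$ onto $\mathcal F$. Gaussian convolution is injective on tempered distributions. Hence a measure or divergence $T$ annihilates $\Phi$ exactly when $T\in\mathbb RT_0$.

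**Not sufficient.** Take $T_0=\operatorname{div}w_0$, where
$$w_0=\mathbf 1_{E\times[0,1]^{d-1}}\,e_1,\qquad E=\bigcup_{j\ge0}[2^{-2j-1},2^{-2j}].$$
Since $\mathbf 1_E$ has unbounded variation, $T_0$ is not a finite measure, so the kernel is characteristic. In the setting (4), $\langle f,K_tf\rangle=\mathbb E|\nabla f(I_t)|^2>0$ for all nonzero $f\in\mathcal F$ and all $t\in[0,1]$, because $H$ contains no nonzero constants. Both hypotheses of [TF, Theorem 2.5] therefore hold. Yet $\int w_0\cdot\nabla f=0$ for all $f\in\mathcal F$, so for $t\ne1/2$,
$$\inf_{f\in\mathcal F}\|b_t-\nabla f\|_{L^2(\rho_t)}\ge\frac{|\int w_0\cdot b_t|}{(\int|w_0|^2/\rho_t)^{1/2}}>0.$$

**Not necessary.** For $d\ge2$, take $T_0=\delta_0-\delta_{e_1}$. The kernel is not characteristic. Points have zero $H^1$ capacity, so $T_0$ is not the divergence of a locally square-integrable field. The kernel is therefore flux-characteristic and recovers every drift.

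## 4 CONCLUSION

For features with bounded gradient, universal drift recovery is equivalent to the flux-characteristic property. For finitely many features, Theorem 2.6 gives the cost of a prescribed accuracy over all possible choices, including pretrained ones. The constant in the exponent of Theorem 2.6(ii) remains open. So does the question of which structured families of targets can share a small library.

## A PROOF OF THEOREM 2.4

Fix $t\in(0,1)$. Define the bounded operator $S:\mathcal F\to L^2(\rho_t;\mathbb R^d)$ by $S\eta=\langle\nabla\Phi,\eta\rangle_{\mathcal F}$, and let $\Pi$ project onto the closure of its range. Then $K_t=S^*S$, and the first right-hand side in (2) is $S^*b_t$. By the spectral theorem,
$$b_t^\lambda=SS^*(SS^*+\lambda)^{-1}b_t\longrightarrow\Pi b_t.$$
Any solution at $\lambda=0$ satisfies $S\eta_t=\Pi b_t$. The same holds for the score. So the last assertion of the theorem follows from (b), and (b) clearly implies (c).

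**(a) implies (b).** Let $v=b_t-\Pi b_t$ and $w=\rho_tv$. By Cauchy–Schwarz,
$$\sum_n(1+|n|)\|w\|_{L^2(Q_n)}\le\|v\|_{L^2(\rho_t)}\Big(\sum_n(1+|n|)^2\sup_{Q_n}\rho_t\Big)^{1/2}.$$
The last sum is at most $C_{d,t}\,\mathbb E(1+|a|^2)$, since $\rho_t$ is a Gaussian mixture. Thus $w$ is a flux, and $\int\nabla\Phi\cdot w=S^*v=0$. By (a), $v$ is orthogonal to $\nabla C_c^\infty$.

By (1), $b_t=\nabla f$ with $f$ smooth. It lies in the $L^2(\rho_t)$ closure of $\nabla C_c^\infty$: replace $f$ by $M\tanh(f/M)$, multiply by a cutoff at radius $r$, and let $r\to\infty$ and then $M\to\infty$. Hence $\|v\|^2=\langle v,b_t\rangle=0$. The same argument applies to $s_t$.

**(c) implies (a).** Let $w$ be a flux with $\int\nabla\Phi\cdot w=0$. Choose the discrete target
$$\mu(\{n/\beta_t\})\propto\frac{\|w\|_{L^2(Q_n)}}{1+|n|}+(1+|n|)^{-d-3},\qquad n\in\mathbb Z^d.$$
It has finite second moment, and $\rho_t\ge c\,\mu(\{n/\beta_t\})$ on $Q_n$. Hence $\int|w|^2/\rho_t<\infty$, and $1/\rho_t$ grows at most polynomially. All derivatives of $\rho_t$ are bounded, so multiplication by $\rho_t$ or $1/\rho_t$ preserves the Schwartz class.

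For $u\ge0$ and $y\in\mathbb R^d$, consider the target proportional to $\mu+u\delta_{y/\beta_t}$. Its interpolant has density $\rho'=(\rho_t+ug_y)/(1+u)$, where $g_y$ is the density of $\mathsf N(y,\alpha_t^2\mathrm{Id})$. The field $w/\rho'$ lies in $L^2(\rho')$ and is orthogonal to all feature gradients. By (c), the corresponding drift $b'$ satisfies $\int w\cdot b'=0$. Subtracting the case $u=0$ and using (1) gives
$$\int w\cdot\nabla\log(1+ug_y/\rho_t)\,dx=0.$$
Divide by $u$ and let $u\downarrow0$. Dominated convergence gives $\int w\cdot\nabla(g_y/\rho_t)=0$ for every $y$. So the tempered distribution $(\operatorname{div}w)/\rho_t$ has zero convolution with a Gaussian, and $\operatorname{div}w=0$. $\square$

## B PROOF OF THEOREM 2.6: LOWER BOUNDS

### B.1 WAVE PACKETS

Let $V$ have dimension $P$ and satisfy (3). Fix a law $\nu$ on $B_R$, let $A\sim\nu$ and $Y=A+Z$, and write
$$p=p_\nu,\qquad m=m_\nu,\qquad U_a=\varphi_a/p,\qquad\iota=\log U_A(Y).$$
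Then $U_a(x)\nu(da)$ is the law of $A$ given $Y=x$, and $\nabla\log U_a=a-m$.

We work in complex $L^2(p)$. Let $\Pi$ project onto the complex span of $V\cap L^2(p)$, and let $\Pi^\perp=1-\Pi$. For a family $F=(F_a)$, put $\|F\|_*^2=\int\|F_a\|_{L^2(p)}^2\,\nu(da)$. In particular,
$$\|(\sqrt{U_a}\,f_a)_a\|_*^2=\mathbb E|f_A(Y)|^2.\tag{5}$$
For $\ell\in\mathbb R$ and $\theta=\frac12+i\ell$, define
$$F_a^\ell=(a-m)U_a^\theta=\theta^{-1}\nabla U_a^\theta.$$
Since $\theta+\bar\theta=1$, the density $p$ cancels in the scalar Gram kernel:
$$\langle U_a^\theta,U_{a'}^\theta\rangle_{L^2(p)}=\int\varphi_a^\theta\varphi_{a'}^{\bar\theta}\,dx=e^{-|\theta|^2|a-a'|^2/2}.\tag{6}$$
Finally, let $\omega(s)=1/(2\cosh(s/2))$ and
$$\varrho_a(x)=\tfrac12|a-m(x)|+\tfrac12\mathbb E\big[|A-m(Y)|\,\big|\,Y=x\big],\qquad\Theta^2=\sup_{s\in\mathbb R}\mathbb E\big[\varrho_A(Y)^2\omega(\iota-s)^2\big].$$

**Lemma B.1.** *Let $\ell\ge0$, $T\ge1$, $h\in\mathbb R$ and $0<\delta\le1$. Put $F_a=F_a^\ell\exp(-(\log U_a-h)^2/(2T^2))$. Then, with a universal constant $C$,*
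$$\|\Pi^\perp F\|_*\le CTe^{\pi\ell}\big(\varepsilon/\sqrt\delta+\delta\Theta\big).$$

*Proof.* Fix $s\in\mathbb R$, and set $w=e^{-s}$ and $M=\lceil\delta/w\rceil$. Draw independent $a_1,\dots,a_M\sim\nu$ and independent fair bits $\xi_1,\dots,\xi_M\in\{0,1\}$. Let $\nu'$ be the law proportional to $\nu+w\sum_i\xi_i\delta_{a_i}$. Then
$$p_{\nu'}\ge\frac p{1+Mw},\qquad m_{\nu'}=\frac{m+w\sum_i\xi_iU_{a_i}a_i}{1+w\sum_i\xi_iU_{a_i}}.$$
As $m_{\nu'}$ is bounded, any field at finite $L^2(p_{\nu'})$ distance from it lies in $L^2(p)$. So (3) gives $\|\Pi^\perp m_{\nu'}\|_{L^2(p)}^2\le(1+Mw)\varepsilon^2$.

We isolate one atom by a first-order projection in the manner of Hoeffding (1948). Let
$$G_a=\mathbb E[m_{\nu'}\mid\xi_1=1,a_1=a]-\mathbb E[m_{\nu'}\mid\xi_1=0,a_1=a].$$
The $M$ spaces of random fields of the form $(\xi_i-\frac12)f_{a_i}$ are mutually orthogonal. The projection of $\Pi^\perp m_{\nu'}$ onto the $i$th is $(\xi_i-\frac12)\Pi^\perp G_{a_i}$. Bessel's inequality and $Mw\ge\delta$ yield
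$$w^{-1}\|\Pi^\perp G\|_*^2\le\frac{4(1+Mw)}{Mw}\varepsilon^2\le\frac{8\varepsilon^2}\delta.\tag{7}$$

Put $u=wU_a$ and $S=w\sum_{i\ge2}\xi_iU_{a_i}$, and let $\tilde m$ be the denoiser without the first atom. Then $G_a=\mathbb E[\frac u{1+S+u}(a-\tilde m)]$ and $|\tilde m-m|\le w\sum_{i\ge2}\xi_iU_{a_i}|a_i-m|$. Since $(M-1)w\le\delta$, we have pointwise
$$\Big|G_a-\frac u{1+u}(a-m)\Big|\le\frac u{1+u}\,\mathbb E\big[|\tilde m-m|+S|a-m|\big]\le\delta\,\frac u{1+u}\,\varrho_a.$$
Now $w^{-1/2}u/(1+u)=\sqrt{U_a}\,\omega(\log U_a-s)$. By (5) and (7), for every $s$,
$$\big\|\Pi^\perp\big[(a-m)\sqrt{U_a}\,\omega(\log U_a-s)\big]\big\|_*\le3\varepsilon/\sqrt\delta+\delta\Theta.\tag{8}$$

Let $g(s)=\exp(i\ell s-(s-h)^2/(2T^2))$. The Fourier transform of $\omega$ is $y\mapsto\pi/\cosh(\pi y)$. Hence $g=\omega*\chi$, where
$$\chi(s)=\frac{g(s+i\pi)+g(s-i\pi)}{2\pi},\qquad\|\chi\|_{L^1}\le CTe^{\pi\ell}.$$
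Since $F_a=(a-m)\sqrt{U_a}\,g(\log U_a)$, the lemma follows from (8) and Minkowski's inequality. $\square$

### B.2 FIXED DIMENSION

Constants in this subsection may depend on $d$. Let $r=R/\sqrt d$ and let $\nu$ be uniform on $Q=[-r,r]^d$. Put $\ell=\frac19\log(1/\varepsilon)$, which is large when $\varepsilon_d$ is small, and $\theta=\frac12+i\ell$.

**Step 1: removing the window.** Take $h=\log|Q|$. The set of points of $Q$ within distance one of $A$ has volume at least $c$. Hence $ce^{-|Z|^2}\le|Q|\,p(Y)\le1$, and $|\iota-h|\le C(1+|Z|^2)$. Also $A-m(Y)=\mathbb E[Z\mid Y]-Z$ has fourth moment at most $C$. It follows that $\Theta\le C$ and, by (5), that $\|F-F^\ell\|_*\le C/T$. Lemma B.1 with $T=e^\ell$ and $\delta=e^{-6\ell}$ gives
$$\|\Pi^\perp F^\ell\|_*\le Ce^{-\ell}.\tag{9}$$

**Step 2: passing to potentials.** The density $p$ is a product of copies of a one-dimensional density $p_1$. Partition $\mathbb R$ into the two half-lines outside $[-r,r]$ and $\lceil2r\rceil$ intervals of length at most one.

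On each piece, $p_1$ satisfies a Poincaré inequality with a universal constant. On the intervals this holds because $p_1(0)/2\le p_1\le p_1(0)$. For $x\ge r$ and $u\ge0$ we have $p_1(x+u)\le e^{-u^2/2}p_1(x)$, so $\int_x^\infty p_1\le2p_1(x)$. Integration by parts then gives $\int_r^\infty|f-f(r)|^2p_1\le16\int_r^\infty|f'|^2p_1$. The other half-line is symmetric.

Let $\mathcal C$ be the space of functions that are constant on the product cells, so $\dim\mathcal C\le CR^d$. Tensorization gives $\|f-\Pi_{\mathcal C}f\|\le C\|\nabla f\|$ in $L^2(p)$. The map $\nabla f\mapsto f-\Pi_{\mathcal C}f$ therefore extends to a bounded linear operator on vector fields. Let $W$ be the sum of $\mathcal C$ and the image of the range of $\Pi$ under this operator. By (9),
$$\dim W\le P+CR^d,\qquad\int\operatorname{dist}(U_a^\theta,W)^2\,\nu(da)\le C\ell^2e^{-2\ell}.\tag{10}$$

**Step 3: counting.** Define $\mathcal T:L^2(\nu)\to L^2(p)$ by $\mathcal Tf=\int f(a)U_a^\theta\,\nu(da)$. The integral in (10) is the squared Hilbert–Schmidt norm of $\Pi_W^\perp\mathcal T$.

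Put $J=\lfloor\frac12r|\theta|\sqrt{\ell/d}\rfloor$. For large $\ell$, we have $J\ge r|\theta|$ and $J\ge cR\ell^{3/2}$. Let $E$ be spanned by the $J^d$ functions
$$\prod_{i=1}^d\sin\frac{\pi j_i(a_i+r)}{2r},\qquad1\le j_i\le J,$$
extended by zero outside $Q$. For $f\in E$ we have $\int|y|^2|\hat f|^2\le d(\pi J/2r)^2\int|\hat f|^2$. By (6), Plancherel's theorem and Jensen's inequality,
$$\begin{aligned}\|\mathcal Tf\|^2&=\frac{(\sqrt{2\pi}/|\theta|)^d}{|Q|^2(2\pi)^d}\int|\hat f(y)|^2e^{-|y|^2/(2|\theta|^2)}dy\\&\ge(r|\theta|)^{-d}\exp\Big(-\frac{d\pi^2J^2}{8r^2|\theta|^2}\Big)\|f\|_{L^2(\nu)}^2\ \ge\ J^{-d}e^{-\ell/3}\|f\|_{L^2(\nu)}^2.\end{aligned}$$

Suppose $\dim W\le J^d/2$. Then $\mathcal T$ maps a subspace of $E$ of dimension at least $J^d/2$ into $W^\perp$. The integral in (10) is then at least $\frac12e^{-\ell/3}$, which is impossible for large $\ell$. Hence $P\ge J^d/2-CR^d\ge cR^d\ell^{3d/2}$. $\square$

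### B.3 ARBITRARY DIMENSION

Constants in this subsection are universal. Put
$$r=\frac{\min(R,\sqrt d)}{30},\qquad\ell=\frac1{20}\log\frac r\varepsilon,\qquad n=r^2\ell^2,$$
and let $\nu$ be uniform on the shell $r/2\le|a|\le r$. Both $\ell$ and $n\ge\ell^2/900$ are large when $\varepsilon_0$ is small. We use the function
$$\Lambda(d,n)=d\log(1+n/d)+n\log(1+d/n).$$
It is increasing in each variable and homogeneous of degree one, and $\log\binom{d+D}d\le\Lambda(d,D)$. We also use the moments of a uniform unit vector $u$:
$$\mathbb Eu_1^{2j+2}=\frac{2j+1}{d+2j}\,\mathbb Eu_1^{2j}.\tag{11}$$

**Step 1: packets with a large projection on $V$.** The map $z\mapsto\log U_a(a+z)$ is $2r$-Lipschitz, so the Gaussian Poincaré inequality gives $\operatorname{Var}(\iota\mid A)\le4r^2$. The function $a\mapsto\mathbb E\log U_a(a+Z)$ is radial, and its gradient $a-\mathbb Em(a+Z)$ has norm at most $2r$ on $B_r$. Since $\mathbb P(r-|A|>x)\le e^{-dx/r}$, we have $\mathbb E(r-|A|)^2\le1$. Thus $\operatorname{Var}\iota\le8r^2$, and Chebyshev's inequality gives
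$$q:=\sup_h\mathbb P(|\iota-h|\le1)\ge\frac1{8(1+r)}\ge\frac cr\ge ce^{-20\ell}.\tag{12}$$
Fix $h$ with $\mathbb P(|\iota-h|\le1)\ge3q/4$.

By (11) and power series expansion, $\mathbb E[u_1e^{xu_1}]\le(x/d)\,\mathbb Ee^{xu_1}$ for $x\ge0$. Conditioning on $|A|$ gives $|m(y)|\le r^2|y|/d$. So $|A-m(Y)|<r/4$ implies $|Y|>d/(4r)$, and hence $|Z|>7\sqrt d$. This event has probability at most $2^{d/2}e^{-49d/4}\le q/4$.

Take $F$ as in Lemma B.1 with $T=1$. By (5), $\|F\|_*\ge cr\sqrt q$. Since $\varrho_a\le2r$ and $\omega$ decays exponentially, $\Theta\le Cr\sqrt q$. With $\delta=e^{-4\ell}$ and $\varepsilon=re^{-20\ell}$, the lemma gives
$$\|\Pi^\perp F\|_*\le Cr\big(e^{-14\ell}+e^{-(4-\pi)\ell}\sqrt q\big).$$
By (12), for large $\ell$,
$$\|\Pi F\|_*\ge cr\sqrt q.\tag{13}$$

**Step 2: a small space cannot capture these packets.** Let $\ell'\ge\ell/2$ and $\theta=\frac12+i\ell'$. We claim that, for $a$ in the shell, $U_a^\theta=\phi_a+\psi_a$ with
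$$\|\psi_a\|\le e^{-cn},\qquad\int|\langle\phi_a,\phi_{a'}\rangle|\,\nu(da')\le\kappa:=e^{-c\Lambda(d,n)}.\tag{14}$$

If $n\ge100d$, take $\psi_a=0$. The shell has volume at least $(r/\sqrt d)^d$, so (6) bounds the integral by $(8\pi d/n)^{d/2}$. This gives (14).

If $n<100d$, use the unitary map $f\mapsto(p/\varphi)^\theta f$ from $L^2(p)$ to $L^2(\varphi)$. It sends $U_a^\theta$ to $e^{\theta(a\cdot x-|a|^2/2)}$. Write $\hat a=a/|a|$. The Hermite component of degree $j$ of this function is a multiple of $\mathrm{He}_j(\hat a\cdot x)$. Its squared norm is the probability of $j$ under the Poisson law with mean $|\theta|^2|a|^2\ge n/16$. Let $\psi_a$ collect the degrees below $J=2\lfloor n/800\rfloor\le d/4$. The Poisson lower tail gives $\|\psi_a\|\le e^{-cn}$. Hermite orthogonality and Cauchy–Schwarz give $|\langle\phi_a,\phi_{a'}\rangle|\le|\hat a\cdot\hat a'|^J$. By (11), the integral is at most $(J/d)^{J/2}$, which again gives (14).

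By (14) and the Schur test, $\int|\langle\phi_a,f\rangle|^2\nu(da)\le\kappa\|f\|^2$ for scalar $f$. For a vector field $v$ of norm one,
$$\langle(a-m)\phi_a,v\rangle=\sum_ja_j\langle\phi_a,v_j\rangle-\langle\phi_a,m\cdot v\rangle,$$
so this function of $a$ has $L^2(\nu)$ norm at most $2r\sqrt\kappa$. Summing over an orthonormal basis of the range of $\Pi$ gives
$$\|\Pi F^{\ell'}\|_*\le2r\big(\sqrt{P\kappa}+e^{-cn}\big)\qquad(\ell'\ge\ell/2).$$

For every real $\ell'$ we have $\|F^{\ell'}\|_*\le2r$. Moreover $F=\mathbb E[e^{-iNh}F^{\ell+N}]$ for a standard normal scalar $N$. Combining these facts with (13),
$$c\sqrt q\le\sqrt{P\kappa}+e^{-cn}+e^{-\ell^2/8}.$$
By (12) and $n\ge\ell^2/900$, the last two terms are negligible. Hence $P\ge(c/r)e^{c\Lambda(d,n)}$. Now $r^2\le\min(d,n)\le2\Lambda(d,n)$, and $\Lambda(d,n)\ge\log(1+n)$ is large. The prefactor can therefore be absorbed:
$$\log P\ge c\Lambda(d,n).\tag{15}$$
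If $R\le\sqrt d$, then $D\le Cn$ and (15) proves the lower bound.

**Step 3: large radius.** For $R>\sqrt d$ we also show that
$$\log P\ge d\log(R/\sqrt d)-5d.\tag{16}$$
Since $P\ge1$, we may assume $R\ge40\sqrt d$. Choose a maximal $20\sqrt d$-separated set $c_1,\dots,c_M$ in $B_{R/2}$, so that $M\ge(R/(40\sqrt d))^d$. For $\sigma\in\{\pm1\}^M$, let $\nu_\sigma$ be uniform on the points $c_j+\sigma_je_1$.

At most $(2i+3)^d$ centers lie at distance between $20i\sqrt d$ and $20(i+1)\sqrt d$ from $c_j$. Comparing posterior weights on the ball $|y-c_j|\le4\sqrt d$ gives
$$|m_{\nu_\sigma}(y)-c_j-\sigma_je_1|\le\sum_{i\ge1}(2i+3)^d\,42i\sqrt d\,e^{-100i^2d}\le\tfrac14.$$
Let $\pi_j$ be the measure with density $\min(\varphi_{c_j+e_1},\varphi_{c_j-e_1})$ on this ball. Its mass is at least $2\mathbb P(N>1)-\frac19\ge\frac15$, and $M^{-1}\sum_j\pi_j\le p_{\nu_\sigma}$ for every $\sigma$.

Map a field $v$ to the $M$ averages of $e_1\cdot v$ under the normalized measures $\pi_j$. This linear map does not depend on $\sigma$. It has norm at most $\sqrt5$ from $L^2(p_{\nu_\sigma})$ to $\mathbb R^M$ with the root mean square norm. By (3), every $\sigma$ lies within $\frac14+\sqrt5\,\varepsilon\le\frac12$ of one affine space of dimension at most $P$. The mean squared distance of a uniform $\sigma$ from such a space is at least $1-P/M$. So $P\ge3M/4$, which proves (16).

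Finally, put $x=R/\sqrt d>1$. Then $n\ge d$ for large $\ell$. Since $\log(R/\varepsilon)\le x\log(\sqrt d/\varepsilon)$, we also have $D\le Cx^4n$. By (15) and (16),
$$\log\binom{d+D}d\le Cd+4d\log x+d\log(1+n/d)\le C\log P.\qquad\square$$

## C PROOF OF THEOREM 2.6: UPPER BOUNDS

Fix a law $\nu$ on $B_R$, and write $p=p_\nu$ and $m=m_\nu$.

### C.1 DERIVATIVES OF THE DENOISER

Let $A_1,A_2,\dots$ be independent draws from the posterior given $Y=y$, with expectation $\mathbb E_y$. Differentiating the posterior weights gives
$$\nabla_y\,\mathbb E_yf(A_1,\dots,A_j)=\mathbb E_y\Big[f(A_1,\dots,A_j)\sum_{i\le j}(A_i-A_{j+1})\Big].$$
Fix $y_0\in\mathbb R^d$ and $n\ge1$. By induction, $\nabla^nm$ is a signed sum of $2^nn!$ terms $\mathbb E_y[(A_{i_0}-y_0)\otimes\dots\otimes(A_{i_n}-y_0)]$. For unit vectors $u$ and $j\ge0$, Hölder's inequality gives
$$|\partial_u^nm(y)|\le2^nn!\;\mathbb E_y|A_1-y_0|^{n+1},\qquad|\Delta^jm|\le4^j(2j)!\,R^{2j+1}.\tag{17}$$

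### C.2 FIXED DIMENSION

Constants in this subsection may depend on $d$. Let $n\ge1$ and $B=\min(R,\sqrt n)$. We obtain error $C2^{-n}$ with $C(Rn^{3/2})^d$ features, which proves the upper bound in (i).

**Step 1: shifted derivatives.** Let $\Gamma(y)=\mathbb E_ye^{|A_1-y|^2/8}$. The inequality $\varphi(u-x)\le\varphi(u)e^{|u|^2/8+2|x|^2}$ gives $p(y-x)\le e^{2|x|^2}p(y)\Gamma(y)$. Hence
$$\mathbb E\,\Gamma(Y+x)\le e^{2|x|^2}\,\mathbb E\,\Gamma(Y)^2\le e^{2|x|^2}\,\mathbb Ee^{|Z|^2/4}=2^{d/2}e^{2|x|^2}.$$
If $A'$ is a posterior draw at $Y+x$, this exponential moment gives $\mathbb E|A'-Y-x|^{2n+2}\le(C(n+|x|^2))^{n+1}$. Applying (17) with $y_0=y$ and with $y_0=0$, we get
$$\|\partial_u^nm(\cdot+x)\|_{L^2(p)}\le n!\,\big(CB(1+|x|)\big)^{n+1}.\tag{18}$$

**Step 2: limiting the bandwidth.** We use the classical construction of a band-limited kernel by repeated box convolutions in frequency. Put $N=2n+3$ and $\Omega=C_1nB$, with $C_1$ large, and define
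$$\chi_1(s)=\frac{\sin2s}{\pi s}\Big(\frac{\sin(s/N)}{s/N}\Big)^N,\qquad\chi(x)=\prod_{i=1}^d\Omega\,\chi_1(\Omega x_i).$$
The Fourier transform of $\chi_1$ equals one on $[-1,1]$ and vanishes outside $[-3,3]$. From $|\chi_1(s)|\le\min(1,(N/|s|)^N)$ we obtain
$$\int|\chi(x)|\,|x|^j\,dx\le(4N)^d(dN/\Omega)^j,\qquad0\le j\le2n+1.\tag{19}$$
So $\chi$ has integral one, and its moments of orders $1,\dots,n-1$ vanish. Taylor's formula, (18) and (19) give, for large $C_1$,
$$\|m-\chi*m\|_{L^2(p)}\le\int|\chi(x)|\,|x|^n\big(CB(1+|x|)\big)^{n+1}dx\le C2^{-n}.$$

**Step 3: periodizing.** Write $m=\nabla\psi$ and put $T=16(R+\sqrt n)$. Extend $\psi$ from $[-T,T]^d$ by reflections to an $R$-Lipschitz function $\tilde\psi$ of period $4T$ in each coordinate. Splitting the convolution at $|x|=T/2$ and using (19),
$$\|\chi*(m-\nabla\tilde\psi)\|_{L^2(p)}\le2R(4N)^d\Big(\mathbb P(|Z|>T/4)^{1/2}+(2/T)^n\Big)\le C2^{-n}.$$
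The function $\chi*\tilde\psi$ is a real trigonometric polynomial with frequencies in
$$\frac\pi{2T}\mathbb Z^d\cap[-3\Omega,3\Omega]^d.$$
This set does not depend on $\nu$. Since $(R+\sqrt n)B\le2R\sqrt n$, it has at most $C(Rn^{3/2})^d$ elements. $\square$

### C.3 ARBITRARY DIMENSION

Constants in this subsection are universal. Put $L=\log(R/\varepsilon)$ and $N=C_2D$, with $C_2$ a large integer. We construct the gradient $v$ of a polynomial of degree at most $N$ such that $\|m-v\|_{L^2(\varphi_a)}\le\varepsilon$ for all $a\in B_R$. Averaging over $a\sim\nu$ then gives $P^*\le\binom{d+N}d\le\binom{d+D}d^{C_2}$.

**Step 1: reversing the heat flow.** Write $H_sf=\mathbb Ef(\cdot+\sqrt sZ)$, and set
$$n=\lceil\log_2(2R/\varepsilon)\rceil,\qquad\tau=\frac1{8nR^2},\qquad g_s=\sum_{j<n}\frac{(-s/2)^j}{j!}\Delta^jm.$$
By (17), $(\tau/2)^j\|\Delta^jm\|_\infty/j!\le R2^{-j}$ for $j\le n$. Also
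$$\partial_s(H_sg_s)=\frac{(-s/2)^{n-1}}{2(n-1)!}H_s\Delta^nm.$$
Thus $g=g_\tau$ is a gradient field with $\|g\|_\infty\le2R$ and $\|m-H_\tau g\|_\infty\le\varepsilon/2$.

**Step 2: a complex extension.** Let $W$ be a standard complex Gaussian vector, with $\mathbb E|W_j|^2=1$. The Segal–Bargmann isometry (Bargmann, 1961) states that, for $f\in L^2(\mathsf N(a,s\,\mathrm{Id}))$, the entire extension of $H_sf$ satisfies
$$\mathbb E|H_sf(a+\sqrt sW)|^2=\mathbb E|f(a+\sqrt sZ)|^2.\tag{20}$$
Put $\xi_0=(1+\tau)^{-1/2}$, $G=g(\cdot/\xi_0)$ and $F=H_1G$. Then $H_1H_\tau g=F(\xi_0\,\cdot)$.

For complex $\xi$ with $0<|\xi|<1$ and $a\in B_R$, we have $F(\xi a+\cdot)=H_{|\xi|^2}\tilde G$, where $\tilde G=(H_{1-|\xi|^2}G)(\xi a+\cdot)$. An imaginary shift $iy$ multiplies the modulus of a Gaussian density of variance $s$ by $e^{|y|^2/(2s)}$, which bounds $\tilde G$ on $\mathbb R^d$. Since $\xi W$ has the law of $|\xi|W$, (20) gives
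$$\big(\mathbb E|F(\xi(a+W))|^2\big)^{1/2}\le2R\exp\frac{R^2(\operatorname{Im}\xi)^2}{2(1-|\xi|^2)}.\tag{21}$$

**Step 3: truncating the degree.** Put $\eta=R/(4\sqrt N)\le\frac14$. Let $\mathcal L$ be the boundary of the convex lens $|\xi|^2+2\eta|\operatorname{Im}\xi|\le1$. Define
$$S(\xi)=\sum_\pm(1\pm\xi)\log\frac{1\pm\xi}2,\qquad\Psi(\xi)=\xi^{-N}e^{3R\sqrt N\,S(\xi)}.$$
The function $S$ is holomorphic in the unit disc and continuous on its closure.

Let $\xi\in\mathcal L\setminus\{\pm1\}$ and $y=|\operatorname{Im}\xi|$. For $w=1\pm\xi$,
$$\operatorname{Re}\big(w\log(w/2)\big)\le-\operatorname{Im}w\,\arg w\le-y^2/|w|.$$
One of these two values has $|w|\le2y$, because $1-|\operatorname{Re}\xi|\le y^2+2\eta y\le3y/2$. Hence $\operatorname{Re}S(\xi)\le-y/2$. Also $|\xi|^{-N}\le e^{2N\eta y}$, so $|\Psi(\xi)|\le e^{-R\sqrt Ny}$. On $\mathcal L$, the right-hand side of (21) is $2Re^{R\sqrt Ny}$, so its product with $|\Psi(\xi)|$ is at most $2R$.

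By the residue theorem, for $x\in\mathbb C^d$,
$$\frac1{2\pi i}\oint_{\mathcal L}\frac{\Psi(\xi)F(\xi x)}{\Psi(\xi_0)(\xi-\xi_0)}\,d\xi=F(\xi_0x)-\tilde v(x),$$
where $-\tilde v$ is the residue at zero. It is a real linear combination of the homogeneous parts of $F$ of degree less than $N$. Each of these is a gradient, since $F$ is. So $v=e^{-\Delta/2}\tilde v$ is the gradient of a polynomial of degree at most $N$, and $H_1v=\tilde v$.

Put $\sigma=1-\xi_0\ge\tau/3$. The lens contains $\pm1$ and $\pm3i/4$, so $\operatorname{dist}(\xi_0,\mathcal L)\ge3\sigma/5$. The length of $\mathcal L$ is at most $2\pi$. By (20) and Minkowski's inequality,
$$\|H_\tau g-v\|_{L^2(\varphi_a)}\le\frac{4R}{\sigma\,\Psi(\xi_0)}.$$
Finally, $S(\xi_0)\ge-\sigma\log(2e/\sigma)$ and $1/\sigma\le CR^2L$. For large $C_2$,
$$\log\Psi(\xi_0)\ge\sigma\big(N-CR\sqrt N\,L\big)\ge\sigma N/2\ge cC_2L.$$
Taking $C_2$ large enough gives $\|H_\tau g-v\|_{L^2(\varphi_a)}\le\varepsilon/2$. Together with Step 1, this completes the proof. $\square$
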